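\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[numbers,round]{natbib}
\usepackage{hyperref}
\usepackage[nameinlink,capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\crefname{equation}{Eq.}{Eqs.}
\crefname{theorem}{Thm.}{Thms.}
\crefname{section}{Sec.}{Secs.}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
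\newcommand{\rhoAlways}{\rho_{\mathrm{always}}}
\newcommand{\rhoNever}{\rho_{\mathrm{never}}}
\newcommand{\rhoLupi}{\rho_{\textsc{lupi}}}
\newcommand{\nNever}{n_{\mathrm{never}}}
\newcommand{\nLupi}{n_{\textsc{lupi}}}

\title{Characterizing the Learning Curves Attainable\\ with Privileged Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{Learning Using Privileged Information} (LUPI), training examples carry features that the deployed predictor never sees. A recent PAC-Bayes analysis by Bokov et al.\ distinguishes the \emph{potential} of this privileged information (PI), the advantage of an oracle that keeps it at test time, from the gain that survives deployment. We ask how far a given potential can move an entire learning curve, and we answer exactly. We use log-loss, take the law of PI given the input as known, and measure the potential by its large-sample limit, the conditional mutual information between the label and PI. The least potential that can lower a Bayesian learning curve $(u_n)$ to $(v_n)$, to arbitrary accuracy, is
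\[
\sum_{n\ge1}\ \max_{1\le a\le n}\frac{(u_n-v_a)_+}{a}.
\]
Necessity follows from a distribution-free reduction: every LUPI rule can be imitated without PI, and the potential is paid only once for all sample sizes together. Sufficiency follows from a construction with polynomials in two variables. The log-partition gap, which has been proposed as an indicator of utility, enters the trade-off as a deduction from the potential. For standard binary classification problems, we obtain a necessary and sufficient test for the attainable rates. In logistic regression, for instance, one privileged fair coin can give excess risk $\exp(-n/\log^2n)$, while no PI with a known law gives $\exp(-n/\log n)$.
\end{abstract}

\section{Introduction}

Training data often record more than a deployed model can observe. A crowdsourced label comes with the identity of its annotator, and a diagnosis may come with measurements that are too costly for routine use. Learning Using Privileged Information (LUPI) keeps such features, called privileged information (PI), during training and removes them at inference~\citep{Vapnik2009}. PI cannot change the best predictor of the label from the ordinary input. Its statistical benefit lies in approaching that predictor with fewer examples, that is, in a lower learning curve.

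Bokov, Schmitt, Dunjko and Wang~\citep{Bokov2026} recently proposed an algorithm-agnostic description of this benefit. They compare a never-PI Gibbs posterior with an always-PI oracle, and call the gap between their risks the \emph{potential} of PI. A deployment map turns the oracle into a usable predictor, whose gain is the \emph{realization} of that potential. They suggest the log-partition gap $\Delta Z$ between the two posteriors as a training-time indicator, observe in two experiments that it correlates with the realized gain, and leave its calibration open.

Their analysis fixes the sample size. However, the same privileged feature serves learners with ten examples and with ten million. Can its potential be realized afresh at every sample size, or do the gains at different sizes compete? More precisely, \emph{which pairs of learning curves, without and with PI, are compatible with a given potential?} We show that the gains draw on a single budget, and we determine the exact cost of every improvement. To our knowledge, this question has not been studied before. We make three contributions:
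\begin{itemize}
\item We convert any LUPI rule into an explicit rule that uses no PI. On every distribution with the given conditional law of PI, the differences of their risks at sample sizes $n=1,2,\dots$, weighted by $1/n$, add up to at most the potential (\cref{thm:imitation}). No assumption is made on the labels or on the hypothesis class.
\item We characterize the attainable combinations of never-PI curve, LUPI curve, expected log-partition gap and potential by one inequality (\cref{thm:main}). In particular, at a fixed potential, the largest possible gain \emph{decreases} with the expected gap, with slope $-1$.
\item For parametric and nonparametric binary classification, we show that a rate is attainable with some PI if and only if an explicit series converges. In that case a single fair coin attains it (\cref{thm:rates}).
\end{itemize}

\section{Background}\label{sec:background}
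The input space $\X$ and the PI space $\X^*$ are standard Borel, and the label set $\Y$ is finite. For a distribution $\D^*$ on $\X\times\X^*\times\Y$, we write $S_n^*=((X_i,X_i^*,Y_i))_{i=1}^n$ for an i.i.d.\ sample, $S_n$ for the same sample without PI, and $(X,X^*,Y)$ for a fresh example. Realizations are written in lower case, and $X^*_{1:a}\coloneqq(X_1^*,\dots,X_a^*)$. Entropy and mutual information are denoted by $H$ and $I$, logarithms are natural, and $t_+\coloneqq\max(t,0)$. All maps are assumed jointly measurable.

\subsection{Learning Using Privileged Information}
A \emph{predictor} is a conditional distribution $h(y\mid x)$, and its risk is $R(h)\coloneqq\E[-\log h(Y\mid X)]$. A \emph{LUPI rule} maps each $s_n^*$ to a predictor, and a \emph{never-PI rule} maps each $s_n$ to a predictor. For a rule $\A$ of either kind, $R_n(\A)$ is the expected risk of its output on $n$ examples. We adopt Assumption~1 of~\citep{Bokov2026}.

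\begin{assumption}[The law of PI is fixed]\label{ass:kernel}
The conditional law of $X^*$ given $X=x$ is a kernel $\mu_x$ that does not depend on the hypothesis and is available to the learner. We call $\D^*$ \emph{admissible} if it has this kernel.
\end{assumption}

Early theory gave conditions under which PI improves a rate from $n^{-1/2}$ to $n^{-1}$~\citep{Vapnik2009,Pechyony2010}. Sharoni and Sabato~\citep{Sharoni2023} identified limits of the privileged ERM algorithm, and Provodin et al.~\citep{Provodin2024} review the evidence for knowledge transfer critically. Bounds that hold for all learners are known for specific forms of supervision, including teacher probabilities on finite domains~\citep{Zhao2023} and chains of thought~\citep{Altabaa2025}. Collier et al.~\citep{Collier2022} use positivity of $I(Y;X^*\mid X)$ to motivate marginalizing over PI. These works do not address a trade-off between the gains at different sample sizes.

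The closest results in form come from coding theory. In priority encoding transmission~\citep{Albanese1996} and multilevel diversity coding~\citep{Yeung1999}, part $i$ of a message has size $w_i$ and must be recoverable from any $a_i$ packets. The optimal packet size is $\sum_iw_i/a_i$, and it is reached by encoding the parts separately. Our telescoping argument is modelled on the converse proofs there, which rest on Han's inequality~\citep{Han1978}, and on their lossy version~\citep{Tian2009}. Two things change in our problem. The argument has to produce a learning rule for an unknown distribution, and separate encoding is no longer optimal (\cref{ex:layers}). Our construction uses polynomial secret sharing~\citep{Shamir1979} and a one-time pad. Related extremal problems for two types of shares are studied in~\citep{Csirmaz2021}.

\subsection{Endpoint Posteriors and the Log-Partition Gap}
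We recall the objects of~\citep{Bokov2026}, with their marginalization map for deployment and with the log-loss used in their experiments. Let $\pi^*$ be a prior on a standard Borel space of parameters $\theta$, each indexing a privileged hypothesis $h_\theta^*(y\mid x,x^*)$. The deployed hypothesis is
\begin{equation}\label{eq:T}
h_\theta(y\mid x)=[Th_\theta^*](y\mid x)\coloneqq\int h_\theta^*(y\mid x,x^*)\,\mu_x(\dif x^*).
\end{equation}
At inverse temperature $n$, the Gibbs measures $\rhoAlways$ and $\rhoNever$ are the Bayesian posteriors of $h^*_\theta$ given $S_n^*$ and of $h_\theta$ given $S_n$. Their partition functions are
\[
Z^*(s_n^*)\coloneqq\int\prod_{i=1}^nh_\theta^*(y_i\mid x_i,x_i^*)\,\pi^*(\dif\theta),\qquad
Z(s_n)\coloneqq\int\prod_{i=1}^nh_\theta(y_i\mid x_i)\,\pi^*(\dif\theta).
\]
The log-partition gap is $\Delta Z_n\coloneqq\log Z^*(S_n^*)-\log Z(S_n)$, and the LUPI posterior is the pushforward $\rhoLupi\coloneqq T_\sharp\rhoAlways$. We evaluate each posterior by its predictive distribution.

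\begin{remark}
Corollary~1 of~\citep{Bokov2026} approaches realization by comparing the Catoni certificates~\citep{Catoni2007} of $\rhoLupi$ and $\rhoNever$. By Lemma~1 of that paper, $\rhoNever$ minimizes this certificate, so the comparison can never favour $\rhoLupi$. We therefore work with true risks.
\end{remark}

We will use the following functional form of the Loomis--Whitney inequality.

\begin{lemma}[\citealp{Loomis1949,Finner1992}]\label{lem:LW}
Let $\nu$ be a product of $a+1\ge2$ probability measures. For $j=1,\dots,a+1$, let $q_j\ge0$ be a function that does not depend on the $j$-th coordinate. Then
$\int\prod_jq_j^{1/a}\dif\nu\le\prod_j\bigl(\int q_j\dif\nu\bigr)^{1/a}$.
\end{lemma}

\section{Learning-Curve Analysis of Privileged Information}\label{sec:theory}
We proceed in three steps. We first identify the potential as a single number attached to the data. We then show that this number limits the advantage of any LUPI rule at all sample sizes jointly (\cref{thm:imitation}). Finally, we apply the limit to the Gibbs posteriors and prove that it is the only obstruction to an improvement (\cref{thm:main}).

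\subsection{Basic definitions}
The \emph{potential} of a distribution is
\[
\gamma(\D^*)\coloneqq I(Y;X^*\mid X),
\]
the difference between the optimal risks without and with PI at test time.

A \emph{model} consists of the three spaces, an input law $P_X$, a kernel $\mu$, hypotheses $(h_\theta^*)$ and a prior $\pi^*$. It generates data by drawing $\theta\sim\pi^*$ and then i.i.d.\ examples from $P_X(\dif x)\,\mu_x(\dif x^*)\,h_\theta^*(y\mid x,x^*)$. Its potential is the prior average $\gamma\coloneqq I(Y;X^*\mid X,\theta)$. Its \emph{never-PI curve} and \emph{LUPI curve} are
\begin{equation}\label{eq:curves}
e_n\coloneqq H(Y\mid X,S_n)-H(Y\mid X,\theta),\qquad f_n\coloneqq H(Y\mid X,S_n^*)-H(Y\mid X,\theta).
\end{equation}
These are the expected excess risks of $\rhoNever$ and $\rhoLupi$. They are also the smallest average excess risks of any never-PI rule and any LUPI rule~\citep{Xu2022}. Both curves are nonincreasing, and $0\le f_n\le e_n\le\log|\Y|$. The \emph{realized gain} is $e_n-f_n$.

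The gap between the two endpoints is called the Gibbs envelope in~\citep{Bokov2026}. For predictive distributions, its expectation is $\mathcal G_n\coloneqq H(Y\mid X,S_n)-H(Y\mid X,X^*,S_n^*)$, and the chain rule gives
\begin{equation}\label{eq:DZ}
\E\Delta Z_N=I(Y_{1:N};X^*_{1:N}\mid X_{1:N})=\sum_{n=0}^{N-1}\mathcal G_n.
\end{equation}
An infinite sample determines the distribution it was drawn from, so martingale convergence yields $e_n\to0$ and $\mathcal G_n\to\gamma$. Thus $\gamma$ is the large-sample limit of both the envelope and $\E\Delta Z_N/N$.

\subsection{Imitating a LUPI rule without PI}
We compare a never-PI rule that has $n$ examples with a LUPI rule that has $a_n$ examples. A \emph{schedule from $N\ge1$} is a nondecreasing sequence of integers $(a_n)_{n\ge N}$ with $N\le a_n\le n$.

\begin{theorem}[Distribution-free imitation]\label{thm:imitation}
Fix a kernel $\mu$, a LUPI rule $\A$, a schedule from $N$, and a prior $\pi^*$ on privileged hypotheses. There is a never-PI rule $\B$, built from these objects alone, with the following property. For every admissible $\D^*$ under which $\A$ has finite risks and $\Delta Z_N$ is integrable, and for every $L\ge N$,
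\begin{equation}\label{eq:imitation}
\sum_{n=N}^L\frac{R_n(\B)-R_{a_n}(\A)}{a_n}\ \le\ \gamma(\D^*)-\frac{\E\Delta Z_N}{N}.
\end{equation}
\end{theorem}
\begin{proof}
See~\cref{proof:imitation}.
\end{proof}

\paragraph{Proof idea.} The rule $\B$ maintains a distribution over the unseen PI of its first $a_n$ examples and averages the outputs of $\A$ under it. We score this distribution by its expected log-density at the true PI, per coordinate. The score never exceeds $\gamma(\D^*)$, and we can start from the density $e^{\Delta Z_N}$. A Bayesian update on the next label changes the score by exactly one term of~\cref{eq:imitation}. When the schedule grows, we extend the density to more coordinates by a geometric mean of permuted copies. By~\cref{lem:LW}, this does not lower the score.

\medskip
The prior need not be correct. A prior on hypotheses that ignore $x^*$ has $\Delta Z_N=0$, and with $a_n=n$ we obtain
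\[
\sum_{n=1}^L\frac{R_n(\B)-R_n(\A)}{n}\le I(Y;X^*\mid X)\qquad\text{for all }L.
\]

For a constant schedule, \cref{eq:imitation} is an instance of the classical mixture argument for log-loss~\citep{Yang1999}, in the spirit of the mutual-information bound on the value of side information~\citep{Barron1988}. The device of running a learner on all completions of a sample also appears in~\citep{Hopkins2022}. Restarting that argument whenever the sample doubles costs $\gamma(\D^*)$ at each restart. The new point in~\cref{thm:imitation} is that one payment covers all scales.

\begin{remark}[Unknown kernels and bounded losses]\label{rem:variants}
Two variants are proved in~\cref{proof:imitation}. First, \cref{ass:kernel} can be dropped: for any reference kernel $\mu$, \cref{eq:imitation} holds with $\E\KL(P_{X^*\mid X,Y}\Vert\mu_X)$ in place of $\gamma(\D^*)$. For finite $\X^*$ and uniform $\mu$, this is at most $\log|\X^*|$ on every distribution. Second, consider the PAC-Bayes setting with a loss in $[0,1]$, where rules return posteriors and $R_n$ is the expected posterior-averaged risk. For any constants $\lambda_n\ge0$ there is a never-PI rule $\B$ such that, for all admissible $\D^*$ and all $L$,
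\[
\sum_{n=N}^L\frac{\lambda_n}{a_n}\Bigl(R_n(\B)-R_{a_n}(\A)-\frac{\lambda_n}{8}\Bigr)\le\gamma(\D^*).
\]
\end{remark}

\subsection{The exact criterion for attainable curves}
Optimizing the schedule leads to the following quantity. For nonnegative, nonincreasing sequences $u=(u_n)_{n\ge N}$ and $v=(v_n)_{n\ge N}$, define the \emph{price}
\begin{equation}\label{eq:price}
\Gamma_N(u,v)\coloneqq\sum_{n\ge N}\ \max_{N\le a\le n}\frac{(u_n-v_a)_+}{a}.
\end{equation}

\begin{definition}[Attainability]\label{def:attainable}
Let $u,v$ be as above, with $u_n\to0$, and let $g,z\ge0$. The triple $(u,v,z)$ is \emph{attainable with potential $g$} if, for every $\varepsilon>0$, some model with $\gamma\le g$ satisfies
\[
|e_n-u_n|\le\varepsilon\ \text{ and }\ f_n\le v_n+\varepsilon\quad\text{for all }n\ge N,\qquad
\Bigl|\frac{\E\Delta Z_N}{N}-z\Bigr|\le\varepsilon.
\]
\end{definition}

\begin{theorem}[Characterization of attainable learning curves]\label{thm:main}
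Fix $N\ge1$. Every model satisfies
\begin{equation}\label{eq:main}
\Gamma_N(e,f)+\frac{\E\Delta Z_N}{N}\le\gamma.
\end{equation}
Moreover, $(u,v,z)$ is attainable with potential $g$ if and only if $\Gamma_N(u,v)+z\le g$.
\end{theorem}
\begin{proof}
See~\cref{proof:necessity} for necessity and~\cref{proof:decomposition,proof:sufficiency} for sufficiency.
\end{proof}

\paragraph{Proof idea.} The largest maximizers in~\cref{eq:price} are nondecreasing in $n$, so they form a schedule. Averaging~\cref{thm:imitation} over the prior then gives~\cref{eq:main}. For sufficiency, let $\theta$ be a random polynomial in two variables over a finite field. Each label shows one random row of its table of values. It also contains part of a random column, encrypted with a key that serves as PI. We decompose an arbitrary pair $(u,v)$ into curves of this type whose potentials add up to exactly $\Gamma_N(u,v)$.

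\begin{example}[Steps and ramps]\label{ex:layers}
Let $N=1$. Moving a unit step from $u_n=\one[n<l]$ to $v_n=\one[n<j]$, with $j\le l$, costs $l/j-1$. Now take $u_n=k\one[n<2k]$ and $v_n=(k-n)_+$. This pair is the sum of the unit steps with $l=2k$ and $j=1,\dots,k$, whose prices add up to $\sum_j(2k/j-1)\sim2k\log k$. Yet $\Gamma_1(u,v)=2k-1$. Treating the risk levels separately, as in priority encoding, can therefore waste an unbounded factor.
\end{example}

We record two consequences, one for gains in risk and one for savings in data. For $y>0$, let $\nNever(y)\coloneqq\min\{n\ge1:e_n\le y\}$ and $\nLupi(y)\coloneqq\min\{n\ge1:f_n\le y\}$.

\begin{corollary}[Gains and speed-ups]\label{cor:consequences}
For every model and every $N\ge1$,
\begin{align}
\sum_{n\ge N}\frac{e_n-f_n}{n}&\le\gamma-\frac{\E\Delta Z_N}{N},\label{eq:harmonic}\\
\int_0^\infty\Bigl(\frac{\nNever(2y)}{\nLupi(y)}-1\Bigr)_+\dif y&\le\gamma\log2.\label{eq:speedup}
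\end{align}
In particular, $e_N-f_N\le N\gamma-\E\Delta Z_N$. This is sharp: for all $g\ge z\ge0$, there is a sequence of models with $\gamma\le g$ along which $\E\Delta Z_N\to Nz$ and $e_N-f_N\to Ng-Nz$.
\end{corollary}
\begin{proof}
See~\cref{proof:consequences}.
\end{proof}

\begin{remark}[Calibrating the log-partition gap]
By~\cref{cor:consequences}, every pair of nonnegative values of $\E\Delta Z_N$ and $e_N-f_N$ can be approached. Hence no calibration of one by the other holds across all models. Once the potential is fixed, a larger expected gap leaves less room for a gain at $N$ and at all later sample sizes. The proof of~\cref{thm:imitation} explains why: $\Delta Z_N$ measures how well the PI can already be guessed from the ordinary sample. This is compatible with the positive correlations reported in~\citep{Bokov2026}, whose experiments vary the quality of PI and do not hold the potential fixed.
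\end{remark}

\section{Case Studies in Binary Classification}\label{sec:cases}
The extremal models of~\cref{thm:main} use large label sets. We now fix an ordinary problem with $\Y=\{-1,1\}$ and ask what the best PI can do for it. The problem is given by $P_X$ and by a prior on the functions $\eta_\theta(x)\coloneqq h_\theta(1\mid x)$. An \emph{extension} is any model with this input law and this law of the deployed hypothesis. All extensions share the curve $(e_n)$. For $\alpha\in(0,1]$ and $y\in[0,1]$, put
\[
\Lambda_\alpha(y)\coloneqq\int_y^1t^{-1/\alpha}\dif t.
\]
Thus $\Lambda_1(y)=\log(1/y)$, and for $\alpha<1$ the function $\Lambda_\alpha(y)$ has order $y^{1-1/\alpha}$ as $y\to0$.

\begin{assumption}[Noisy problem of exponent $\alpha$]\label{ass:regular}
The law $P_X$ has no atoms, and there are constants $\tau,c,C>0$ such that: (a) $\tau\le\eta_\theta\le1-\tau$ for all $\theta$; (b) $e_n\ge cn^{-\alpha}$ for all $n\ge1$; (c) for all small $y>0$, the class $\{\eta_\theta\}$ is covered by at most $\exp(C\Lambda_\alpha(y))$ balls of radius $\sqrt y$ in $L^2(P_X)$.
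\end{assumption}

\begin{theorem}[Series test for attainable rates]\label{thm:rates}
Under~\cref{ass:regular}, let $v_n\in(0,1)$ be nonincreasing with $v_n\to0$. The following are equivalent:
\begin{enumerate}
\item[(i)] Some extension has $f_n=O(v_n)$.
\item[(ii)] For every $\varepsilon>0$, there is an extension with $f_n=O(v_n)$ and $\gamma\le\varepsilon$ in which $X^*$ is one fair coin, independent of $(\theta,X)$.
\item[(iii)] $\sum_{n\ge1}\Lambda_\alpha(v_n)/n^2<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See~\cref{proof:rates}.
\end{proof}

\paragraph{Proof idea.} Necessity is~\cref{eq:speedup}. For sufficiency, the coin shifts the probability of a positive label up or down, and the shift cancels at deployment. On a fraction $p_j$ of the inputs, the direction of the shift encodes the approximation of $\eta_\theta$ that is due after $2^j$ examples. The series converges exactly when the fractions we need are summable. This division of the inputs follows the idea of priority encoding~\citep{Albanese1996}.

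\medskip
\Cref{ass:regular} is verified for the next two families in~\cref{sec:details}.

\subsection{Parametric classification}\label{sec:parametric}
Let $\theta$ be uniform on $[0,1]^d$ and let $P_X$ have no atoms. Suppose that the $\eta_\theta$ are uniformly bounded away from $0$ and $1$, and that $\theta\mapsto\eta_\theta\in L^2(P_X)$ is bi-Lipschitz. Logistic and probit regression with bounded, linearly independent features are examples. Here $\alpha=1$. For positive nondecreasing $\varphi\to\infty$, \cref{thm:rates} says that
\[
f_n=O\bigl(e^{-\varphi(n)}\bigr)\text{ is attainable}\iff\sum_n\frac{\varphi(n)}{n^2}<\infty.
\]
Without PI, the excess risk is at least of order $1/n$. One privileged coin can bring it down to $\exp(-n/\log^2n)$, but no extension reaches $\exp(-n/\log n)$.

\subsection{Nonparametric classification with a series prior}\label{sec:series}
Let $X$ be uniform on $[0,1)$, let $\psi\coloneqq\one_{[0,1/2)}-\one_{[1/2,1)}$ be the Haar wavelet, and fix a smoothness $\beta>0$. With independent fair signs $\theta_{jk}$, set
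\[
\eta_\theta(x)\coloneqq\frac12+\frac{1-2^{-\beta}}{4}\sum_{j\ge0}2^{-j\beta}\sum_{k=0}^{2^j-1}\theta_{jk}\,\psi(2^jx-k).
\]
Here $\alpha=2\beta/(2\beta+1)$, and
\[
f_n=O\Bigl(\bigl(n^{-1}\log^rn\bigr)^{2\beta}\Bigr)\text{ is attainable}\iff r>1.
\]
For $\beta=1/2$, PI can improve the rate $n^{-1/2}$ to $n^{-1}\log^rn$ for every $r>1$, but cannot improve it to $n^{-1}$.

In both families, constant schedules give only $\Lambda_\alpha(f_n)=O(n)$, which leaves the rates $e^{-\Theta(n)}$ and $n^{-2\beta}$ open. These rates are excluded by the competition between sample sizes.

\section{Conclusion}
The potential of PI is a budget shared by all sample sizes, and the price $\Gamma_N$ states exactly how much of it an improvement of the learning curve requires. The underlying limit holds for arbitrary algorithms and labelling distributions, because a learner without PI can reuse at larger sample sizes what it has inferred about the missing features. In binary classification, the same limit determines the attainable rates.

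Our guarantees hold in expectation, and the imitating rule is not computationally efficient. The extremal models and the privileged coin are designed for the purpose: they show what PI can achieve, and a naturally occurring feature may achieve much less. The label sets in~\cref{thm:main} grow as the accuracy increases. The exact price for a fixed label set, and for bounded losses, remains open.

\newpage
\appendix
\section{Proofs}

\subsection{Distribution-Free Imitation}\label{proof:imitation}

\begin{proof}[Proof of \cref{thm:imitation}]
Given $s_n$ and $1\le a\le n$, write $\mu^a\coloneqq\mu_{x_1}\otimes\dots\otimes\mu_{x_a}$. An \emph{$(a,n)$-guess} is a function $q(\omega\mid s_n)\ge0$ of $\omega\in(\X^*)^a$ such that $\int q(\omega\mid s_n)\,\mu^a(\dif\omega)=1$ for every $s_n$. Its \emph{score} is
\[
\Psi(q)\coloneqq\frac1a\,\E\log q(X^*_{1:a}\mid S_n).
\]
The score depends on $\D^*$, but none of the guesses constructed below does.

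\emph{Step 1: the score is bounded.} Let $p^*(y\mid x,x^*)$ and $p(y\mid x)$ be the conditional label probabilities under $\D^*$. By Bayes' rule, the law of $X^*_{1:a}$ given $S_n=s_n$ has $\mu^a$-density
\[
D(\omega\mid s_n)=\prod_{i=1}^a\frac{p^*(y_i\mid x_i,\omega_i)}{p(y_i\mid x_i)}.
\]
Evaluate $q$ and $D$ at $(X^*_{1:a},S_n)$. Then $D>0$ almost surely, $\log D$ is integrable with mean $a\gamma(\D^*)$, and $\E[q/D]\le1$. The inequality $\log q\le\log D+q/D-1$ shows that $\Psi(q)$ is well defined, possibly $-\infty$, and that
\begin{equation}\label{eq:score-bound}
\Psi(q)\le\gamma(\D^*).
\end{equation}

\emph{Step 2: prediction and update.} Let $q$ be an $(a,n)$-guess with finite score, and let $A_\omega$ be the output of $\A$ on $((x_i,\omega_i,y_i))_{i\le a}$. Define a predictor $B$, which depends only on $s_n$, and an $(a,n+1)$-guess $q^+$ by
\begin{equation}\label{eq:update}
B\coloneqq\int A_\omega\,q(\omega\mid s_n)\,\mu^a(\dif\omega),\qquad
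q^+(\omega\mid s_{n+1})\coloneqq\frac{q(\omega\mid s_n)\,A_\omega(y_{n+1}\mid x_{n+1})}{B(y_{n+1}\mid x_{n+1})}.
\end{equation}
If the denominator vanishes, set $q^+\equiv1$. This case has probability zero. Indeed, the numerator then vanishes for $\mu^a$-almost every $\omega$, and the conditional law of $X^*_{1:a}$ is absolutely continuous with respect to $\mu^a$. But the numerator is almost surely positive at $\omega=X^*_{1:a}$, because $\Psi(q)$ and $R_a(\A)$ are finite.

Take logarithms in~\cref{eq:update} at $\omega=X^*_{1:a}$. The two terms from the numerator are integrable, and $-\log B\ge0$. Since $(X_{n+1},Y_{n+1})$ is independent of $S_n^*$, taking expectations gives
\begin{equation}\label{eq:score-update}
\Psi(q^+)=\Psi(q)+\frac{\E R(B)-R_a(\A)}{a}.
\end{equation}
By~\cref{eq:score-bound}, both sides are finite.

\emph{Step 3: extension.} Let $q$ be an $(a,n)$-guess with finite score and $a<n$. For $j\le a+1$, let the superscript $(j)$ denote the exchange of positions $j$ and $a+1$ in a sequence. For $\omega\in(\X^*)^{a+1}$, put
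\[
q_j(\omega\mid s_n)\coloneqq q\bigl((\omega^{(j)})_{1:a}\mid s_n^{(j)}\bigr),\qquad
G\coloneqq\prod_{j=1}^{a+1}q_j^{1/a},\qquad
q'\coloneqq G+1-\int G\dif\mu^{a+1}.
\]
Each $q_j$ does not depend on $\omega_j$ and has $\mu^{a+1}$-integral one. \Cref{lem:LW} gives $\int G\dif\mu^{a+1}\le1$, so $q'$ is an $(a+1,n)$-guess with $q'\ge G$. The examples are exchangeable, so $\E\log q_j(X^*_{1:a+1}\mid S_n)=a\Psi(q)$ for every $j$. Therefore
\begin{equation}\label{eq:score-extend}
\Psi(q')\ge\frac1{a+1}\sum_{j=1}^{a+1}\frac1a\cdot a\Psi(q)=\Psi(q).
\end{equation}

\emph{Step 4: the rule.} Note that $a_N=N$. Let
\[
q^{[N]}(\omega\mid s_N)\coloneqq Z^*\bigl(((x_i,\omega_i,y_i))_{i\le N}\bigr)/Z(s_N),
\]
with $q^{[N]}\equiv1$ if $Z(s_N)=0$. By~\cref{eq:T} and Fubini's theorem, this is an $(N,N)$-guess. Its score is $\E\Delta Z_N/N$. Given the $(a_n,n)$-guess $q^{[n]}$, let $\B$ return the predictor $B$ of~\cref{eq:update} on samples of size $n$. Obtain $q^{[n+1]}$ by one update followed by $a_{n+1}-a_n$ extensions, which are allowed because $a_{n+1}\le n+1$. On fewer than $N$ examples, $\B$ is arbitrary. By~\cref{eq:score-update,eq:score-extend},
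\[
\frac{R_n(\B)-R_{a_n}(\A)}{a_n}\le\Psi(q^{[n+1]})-\Psi(q^{[n]}).
\]
Sum over $n=N,\dots,L$ and apply~\cref{eq:score-bound} to $q^{[L+1]}$.
\end{proof}

\begin{proof}[Proof of the claims in \cref{rem:variants}]
For the first claim, we may assume that the expected divergence is finite. In Step~1, let $D$ be the product of the densities of $P_{X^*\mid x_i,y_i}$ with respect to $\mu_{x_i}$. Then $\log D$ is integrable with mean $a\,\E\KL(P_{X^*\mid X,Y}\Vert\mu_X)$, and the rest of the proof is unchanged.

For the second claim, start from $q^{[N]}\equiv1$. Now $A_\omega$ is a posterior, and $B$ is the same mixture as in~\cref{eq:update}. Let $\ell_\omega\in[0,1]$ be the average loss of $A_\omega$ on $(x_{n+1},y_{n+1})$, and update by $q^+\coloneqq qe^{-\lambda_n\ell_\omega}/\int qe^{-\lambda_n\ell_\omega}\dif\mu^a$. Hoeffding's lemma gives
\[
-\log\int qe^{-\lambda_n\ell_\omega}\dif\mu^a\ge\lambda_n\int q\,\ell_\omega\dif\mu^a-\lambda_n^2/8.
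\]
Hence~\cref{eq:score-update} is replaced by $\Psi(q^+)\ge\Psi(q)+\frac{\lambda_n}{a}\bigl(R_n(\B)-R_a(\A)-\lambda_n/8\bigr)$, and we conclude as before.
\end{proof}

\subsection{Necessity of the Criterion}\label{proof:necessity}
Fix a nonnegative, nonincreasing sequence $v$. For $y\ge0$ and $n\ge N$, let
\[
\sigma_n(y)\coloneqq\max_{N\le a\le n}\frac{(y-v_a)_+}{a},
\]
and let $\kappa_n(y)$ be the largest maximizer. Then $\Gamma_N(u,v)=\sum_n\sigma_n(u_n)$. If $\sigma_n(y)=0$, then $\kappa_n(y)=n$.

\begin{lemma}[Monotone maximizers]\label{lem:monotone}
If $y'\le y$ and $n'\ge n$, then $\kappa_{n'}(y')\ge\kappa_n(y)$.
\end{lemma}
\begin{proof}
Put $k=\kappa_n(y)$ and $k'=\kappa_{n'}(y')$, and suppose that $k'<k$. Since $k\le n'$ and $k'$ is the largest maximizer, $(y'-v_{k'})_+/k'>(y'-v_k)_+/k$. Hence $y'>v_{k'}\ge v_k$, and the positive parts can be dropped. Adding $(y-y')/k'\ge(y-y')/k$ gives $(y-v_{k'})/k'>(y-v_k)/k>0$. As $k'\le n$, this contradicts the choice of $k$.
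\end{proof}

\begin{proof}[Proof of \cref{thm:main}: necessity]
Fix a model and apply the above with $v=f$. By~\cref{lem:monotone}, $a_n\coloneqq\kappa_n(e_n)$ is a schedule. We have $(e_n-f_{a_n})/a_n=\sigma_n(e_n)$. This is clear when the maximum is positive. Otherwise $a_n=n$ and $e_n\le f_n$, so $e_n=f_n$.

Let $\A$ return the predictive distribution of $\rhoLupi$, which is the conditional law of $Y$ given $X$ and the privileged sample. The prior average of $R_a(\A)$ is $H(Y\mid X,S_a^*)<\infty$. The nonnegative variables $-\log Z^*(S_N^*)$ and $-\log Z(S_N)$ have expectations at most $N\log|\Y|$. Thus~\cref{thm:imitation} applies to the data distribution of $\pi^*$-almost every $\theta$, with the same rule $\B$. The prior average of $R_n(\B)$ is at least $H(Y\mid X,S_n)$. Averaging~\cref{eq:imitation} over $\theta$ therefore gives
\[
\sum_{n=N}^L\sigma_n(e_n)=\sum_{n=N}^L\frac{e_n-f_{a_n}}{a_n}\le\gamma-\frac{\E\Delta Z_N}{N}.
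\]
Letting $L\to\infty$ proves~\cref{eq:main}.

Now suppose that $(u,v,z)$ is attainable with potential $g$. A model as in~\cref{def:attainable} satisfies $(u_n-v_a)_+\le(e_n-f_a)_++2\varepsilon$. By~\cref{eq:main}, the terms of $\Gamma_N(u,v)$ with $n\le L$ add up to at most $g-z+(2L+1)\varepsilon$. Let $\varepsilon\to0$ and then $L\to\infty$.
\end{proof}

\subsection{Decomposition into Blocks}\label{proof:decomposition}
Fix $L\ge N$. A \emph{block} is a triple of integers $t=(k,m,l)$ with $N\le k\le L$ and $N\le m\le l\le L+1$. Its curves and its cost are
\[
u^t_n\coloneqq k\one[n<l],\qquad v^t_n\coloneqq k\one[n<m]+(k-n)_+\one[m\le n<l],\qquad g^t\coloneqq l-m.
\]

\begin{lemma}[Decomposition at the exact price]\label{lem:decomposition}
Let $u,v$ be nonnegative and nonincreasing, with $u_n=0$ for $n>L$. There are weights $w_t\ge0$ such that, for all $n\ge N$,
\[
\sum_tw_tu^t_n=u_n,\qquad\sum_tw_tv^t_n\le v_n,\qquad\sum_tw_tg^t=\Gamma_N(u,v).
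\]
\end{lemma}
\begin{proof}
Assume $u_N>0$, since otherwise all weights can be zero. We assign a block to every height $y\in[0,u_N)$. Put
\[
l(y)\coloneqq\min\{n\ge N:u_n\le y\},\qquad k(y)\coloneqq\kappa_{l(y)-1}(y),\qquad W(y)\coloneqq\int_0^y\frac{\dif y'}{k(y')}.
\]
Here $N<l(y)\le L+1$. By~\cref{lem:monotone}, $k(y)$ is nonincreasing in $y$. The function $W$ is continuous and strictly increasing on $[0,u_N]$. Each $\sigma_n$ is the maximum of $0$ and finitely many affine functions $(y-v_a)/a$. Outside a finite set, its derivative is the slope of any of these functions that attains the maximum.

\emph{Choice of $m(y)$.} For $N\le n\le L+1$, let $d_n\coloneqq W(u_n)-\sigma_n(u_n)$. If $n\le L$ and $y\in(u_{n+1},u_n)$, then $k(y)=\kappa_n(y)$, so $\sigma_n'(y)\in\{0,1/k(y)\}$ almost everywhere on this interval. Consequently,
\[
W(u_n)-W(u_{n+1})\ge\sigma_n(u_n)-\sigma_n(u_{n+1})\ge\sigma_n(u_n)-\sigma_{n+1}(u_{n+1}).
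\]
This says that $d_n\ge d_{n+1}$. Since $d_{L+1}=0$, we have $0\le d_n\le W(u_n)$. Thus $y_n\coloneqq W^{-1}(d_n)$ is nonincreasing in $n$, lies in $[0,u_n]$, and satisfies
\begin{equation}\label{eq:window}
W(u_n)-W(y_n)=\sigma_n(u_n).
\end{equation}
Put $m(y)\coloneqq\min\{n\ge N:y_n\le y\}$. Then $n<m(y)$ if and only if $y<y_n$, and $n<l(y)$ if and only if $y<u_n$. In particular $m(y)\le l(y)$, so $t(y)\coloneqq(k(y),m(y),l(y))$ is a block. Define
\[
w_t\coloneqq\int_0^{u_N}\one[t(y)=t]\,\frac{\dif y}{k(y)}.
\]

\emph{The two equalities.} We have $\sum_tw_tu_n^t=\int_0^{u_N}\one[y<u_n]\dif y=u_n$. Since $l(y)-m(y)$ counts the indices $n$ with $y_n\le y<u_n$, \cref{eq:window} gives
\[
\sum_tw_tg^t=\sum_{n=N}^L\bigl(W(u_n)-W(y_n)\bigr)=\Gamma_N(u,v).
\]

\emph{The inequality.} For $n>L$ its left-hand side vanishes, so let $n\le L$. Then
\begin{equation}\label{eq:v-sum}
\sum_tw_tv_n^t=y_n+\int_{y_n}^{u_n}\Bigl(1-\frac n{k(y)}\Bigr)_+\dif y.
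\end{equation}
By monotonicity, there is $y^\circ\in[0,u_n]$ such that $k\ge n$ on $(0,y^\circ)$ and $k<n$ on $(y^\circ,u_n)$. For $y$ in the second interval, $k(y)<n\le l(y)-1$. So the maximum defining $\sigma_{l(y)-1}(y)$ is positive and is attained at the index $k(y)<n$. It follows that $\sigma_n(y)=(y-v_{k(y)})/k(y)$. Hence $\sigma_n'=1/k$ almost everywhere on $(y^\circ,u_n)$, and
\[
W(u_n)-W(y^\circ)=\sigma_n(u_n)-\sigma_n(y^\circ).
\]
Subtracting this from~\cref{eq:window} gives $W(y^\circ)-W(y_n)=\sigma_n(y^\circ)\ge0$, so $y_n\le y^\circ$. The right-hand side of~\cref{eq:v-sum} therefore equals
\[
y_n+\int_{y_n}^{y^\circ}\Bigl(1-\frac n{k(y)}\Bigr)\dif y=y^\circ-n\,\sigma_n(y^\circ).
\]
This is at most $v_n$, because $\sigma_n(y^\circ)\ge(y^\circ-v_n)/n$.
\end{proof}

\subsection{Sufficiency of the Criterion}\label{proof:sufficiency}
Let $\F$ be a field with $Q$ elements. In all models of this subsection, the input $X=(\xi,\zeta)$ is uniform on $\F^2$, and $X^*=(K_0,\dots,K_L)$ is uniform on $\F^{L+1}$ and independent of $(\theta,X)$.

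\begin{lemma}[Polynomial model of a block]\label{lem:block}
For each block $t$ there is such a model with potential $g^t\log Q$ for which, as $Q\to\infty$ with $n\ge N$ fixed,
\[
e_n=(u_n^t+o(1))\log Q,\qquad f_n\le(v_n^t+o(1))\log Q,\qquad\E\Delta Z_N=o(\log Q).
\]
\end{lemma}
\begin{proof}
Let $t=(k,m,l)$. The parameter $\theta=(c_0,\dots,c_{l-1})$ consists of independent uniform polynomials over $\F$ of degree less than $k$. Put $P(\xi,\zeta)\coloneqq\sum_{b<l}\xi^bc_b(\zeta)$. The label is $Y=(Y',Y'')$, where
\[
Y'\coloneqq P(\xi,\cdot)=\sum_{b<l}\xi^bc_b\in\F^k,\qquad Y''\coloneqq\bigl(c_b(\zeta)+K_b\bigr)_{m\le b<l}\in\F^{l-m},
\]
and a polynomial is identified with its coefficient vector. The label is a function of $(\theta,X,X^*)$, and $Y'$ is a function of $(\theta,X)$. The part $Y''$ is uniform and independent of $(\theta,X,S_n^*)$. Hence
\[
\gamma=(l-m)\log Q,\qquad e_n=H(Y'\mid X,S_n),\qquad f_n=H(Y'\mid X,S_n^*).
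\]
Condition on all inputs. With probability $1-o(1)$, the points $\xi_1,\dots,\xi_n,\xi$ are distinct, and so are $\zeta_1,\dots,\zeta_n$. The remaining inputs contribute $o(\log Q)$ to the two entropies, which are at most $k\log Q$. The same holds for the mutual information in~\cref{eq:DZ}, which is at most $N(L+1)\log Q$. We may therefore assume that the points are distinct.

\emph{The never-PI curve.} Without PI, the $Y_i''$ are independent noise. The values of a uniform polynomial of degree less than $l$, with coefficients in $\F^k$, are independent and uniform at any $l$ or fewer distinct points, and $l$ values determine it. So the conditional entropy of $Y'$ is $k\log Q$ for $n<l$ and zero for $n\ge l$.

\emph{The LUPI curve.} Since $f_n\le e_n$, only the case $m\le n<l$ needs proof. Fix $i\le n$. The privileged sample reveals the coefficients $c_b(\zeta_i)$, $b\ge m$, of the polynomial $P(\cdot,\zeta_i)$. Through $Y_1',\dots,Y_n'$, it also reveals the values of this polynomial at $n\ge m$ distinct points. These data determine $P(\cdot,\zeta_i)$, and hence $P(\xi,\zeta_i)$. So $Y'$, a polynomial of degree less than $k$, is known at the $n$ distinct points $\zeta_i$. Its conditional entropy is at most $(k-n)_+\log Q$.

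\emph{The gap.} Fix also $X^*_{1:N}$. As $N\le k$, the values $c_b(\zeta_i)$ with $m\le b<l$ and $i\le N$ are jointly uniform. As $N\le m$, the labels $Y'_1,\dots,Y'_N$ are jointly uniform conditionally on $(c_b)_{b\ge m}$. Thus $Y_{1:N}$ is uniform for every value of $X^*_{1:N}$, and these inputs contribute zero to~\cref{eq:DZ}.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}: sufficiency]
Assume $\Gamma_N(u,v)+z\le g$ and fix $\varepsilon>0$. Choose $L\ge N$ with $u_{L+1}\le\varepsilon$, and put $\bar u_n\coloneqq u_n\one[n\le L]$. Let $(w_t)$ be the weights of~\cref{lem:decomposition} for $(\bar u,v)$.

We use two further models, each with a single hypothesis and hence with $e_n=f_n=0$. The \emph{copy model} has $Y=K_0$, so that $\gamma=\E\Delta Z_N/N=\log Q$. The \emph{constant model} has a constant label, so that $\gamma=\Delta Z_N=0$. For large $Q$, let the prior select the model of block $t$ with probability $w_t/\log Q$, the copy model with probability $z/\log Q$, and the constant model otherwise. The label set is the disjoint union of their label sets.

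One label identifies the selected component, and the selection is independent of all inputs and PI. Hence $\gamma$, $\E\Delta Z_N$, and the values $e_n,f_n$ for $n\ge1$ are the prior averages of their values in the components. By~\cref{lem:decomposition,lem:block},
\[
\gamma=\Gamma_N(\bar u,v)+z\le\Gamma_N(u,v)+z\le g.
\]
As $Q\to\infty$, we also have $\E\Delta Z_N/N\to z$, together with $e_n\to\bar u_n$ and $\limsup f_n\le v_n$ for each $N\le n\le L+1$. This gives the required bounds for $n\le L$ once $Q$ is large. For all $n>L$, we have $u_n\le\varepsilon$ and $f_n\le e_n\le e_{L+1}$, and $e_{L+1}\le\varepsilon$ once $Q$ is large.
\end{proof}

\subsection{Gains and Speed-Ups}\label{proof:consequences}

\begin{proof}[Proof of \cref{cor:consequences}]
Taking $a=n$ in each term of~\cref{eq:main} gives~\cref{eq:harmonic}. For the sharpness claim, apply~\cref{thm:main} with $u_N=N(g-z)$, $u_n=0$ for $n>N$, and $v=0$. This pair has price $g-z$.

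For~\cref{eq:speedup}, let $\delta_n$ be the $n$-th term of $\Gamma_1(e,f)$. If $\nLupi(y)\le n<\nNever(2y)$, then $y<e_n/2$ and $\delta_n\ge(e_n-y)/\nLupi(y)$. The number of such $n$ is $(\nNever(2y)-\nLupi(y))_+$. Therefore
\[
\Bigl(\frac{\nNever(2y)}{\nLupi(y)}-1\Bigr)_+\le\sum_{n\,:\,e_n>2y}\frac{\delta_n}{e_n-y}.
\]
Integrate over $y$. Since $\int_0^{e_n/2}(e_n-y)^{-1}\dif y=\log2$ whenever $e_n>0$, the result is at most $\Gamma_1(e,f)\log2$. This is at most $\gamma\log2$, by~\cref{eq:main} and because $\E\Delta Z_1\ge0$.
\end{proof}

\subsection{Series Test for Attainable Rates}\label{proof:rates}
Below, $\|\cdot\|$ is the norm of $L^2(P_X)$. We use the standard bounds
\begin{equation}\label{eq:bernoulli}
2(p-p')^2\le\KL\bigl(\mathrm{Ber}(p)\Vert\mathrm{Ber}(p')\bigr)\le\frac{(p-p')^2}{p'(1-p')}.
\end{equation}

\begin{proof}[Proof of \cref{thm:rates}]
Clearly (ii) implies (i).

\emph{(i) implies (iii).} \Cref{ass:regular}(b) gives $\nNever(2y)\ge(c/(2y))^{1/\alpha}$. Hence~\cref{eq:speedup} shows that $\int_0^1y^{-1/\alpha}\,\nLupi(y)^{-1}\dif y<\infty$. Since $f$ is nonincreasing,
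\[
\frac1{\nLupi(y)}=\sum_{n\ge1}\frac{\one[f_n\le y]}{n(n+1)}.
\]
As $f_n\le\log2<1$, Tonelli's theorem gives $\sum_n\Lambda_\alpha(f_n)/(n(n+1))<\infty$. If $f_n\le C'v_n$, then $\Lambda_\alpha(f_n)\ge\Lambda_\alpha(C'v_n)$ for large $n$. The ratio $\Lambda_\alpha(C'y)/\Lambda_\alpha(y)$ has a positive limit as $y\to0$, so (iii) follows.

\emph{(iii) implies (ii).} Put $y_j\coloneqq v_{2^{j+1}}$. For large $j$, cover the class by $M_j\le\exp(C\Lambda_\alpha(y_j))$ balls of radius $\sqrt{y_j}$. After clipping, we may assume that their centres take values in $[\tau,1-\tau]$. Let $i_j(\theta)$ be the index of the first ball that contains $\eta_\theta$, and set
\[
p_j\coloneqq3\tau^{-2}\,2^{-j}\log(2M_j/y_j).
\]
We have $\log(1/y_j)\le\Lambda_\alpha(y_j)$ and
\[
2^{-j}\Lambda_\alpha(y_j)\le8\sum_{2^{j+1}\le n<2^{j+2}}\frac{\Lambda_\alpha(v_n)}{n^2}.
\]
So (iii) makes $(p_j)$ summable. Choose $j_0\ge1$ so large that the covers exist for $j\ge j_0$ and $\sum_{j\ge j_0}p_j\le\min(1,\varepsilon)$.

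Since $P_X$ has no atoms, there are functions $J,\chi_1,\chi_2,\dots$ on $\X$ that are independent under $P_X$ and have the following laws. Each $\chi_i$ is a fair sign. The variable $J$ equals $j$ with probability $p_j$ for $j\ge j_0$, and equals $0$ otherwise. Let $X^*$ be a fair sign independent of $(\theta,X)$, and define
\[
h_\theta^*(1\mid x,x^*)\coloneqq\eta_\theta(x)+\tau x^*\sum_{j\ge j_0}\one[J(x)=j]\,\chi_{i_j(\theta)}(x).
\]
This number lies in $[0,1]$, and its average over $x^*$ is $\eta_\theta(x)$. We have thus defined an extension. The label depends on PI only where $J\ne0$, so $\gamma\le\varepsilon\log2\le\varepsilon$.

Fix $\theta$ and $j\ge j_0$. For $i\le M_j$, let $V_i\coloneqq\one[J(X)=j]\,YX^*\chi_i(X)$. Then
\[
|V_i|\le1,\qquad\E V_i^2=p_j,\qquad\E V_i=2\tau p_j\one[i=i_j(\theta)].
\]
Consider the LUPI rule that, given $2^j$ examples, returns the centre whose index maximizes the sample mean of $V_i$. By Bernstein's inequality and $\tau\le1/2$, each sample mean deviates from its expectation by $\tau p_j$ or more with probability at most
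\[
2\exp\Bigl(-\frac{\tau^2p_j2^j}{2+4\tau/3}\Bigr)\le2\exp\Bigl(-\frac{\tau^2p_j2^j}{3}\Bigr)=\frac{y_j}{M_j}.
\]
So the rule selects $i_j(\theta)$ with probability at least $1-y_j$, and its output $\widehat\eta$ satisfies $\E\|\widehat\eta-\eta_\theta\|^2\le2y_j$. No LUPI rule has a smaller average excess risk than $\rhoLupi$. By~\cref{eq:bernoulli}, for $2^j\le n<2^{j+1}$,
\[
f_n\le f_{2^j}\le\frac{2y_j}{\tau(1-\tau)}\le\frac{2v_n}{\tau(1-\tau)}.\qedhere
\]
\end{proof}

\section{Details of the Case Studies}\label{sec:details}
We verify~\cref{ass:regular} for the two families. Let $\bar\eta\coloneqq\E[\eta_\theta\mid S_n]$, and let $P_\theta^n$ be the law of $S_n$ given $\theta$. Under (a), \cref{eq:bernoulli} gives
\begin{equation}\label{eq:two-bounds}
e_n\ge2\,\E\|\eta_\theta-\bar\eta\|^2,\qquad\KL(P_\theta^n\Vert P_{\theta'}^n)\le\frac{n\|\eta_\theta-\eta_{\theta'}\|^2}{\tau(1-\tau)}.
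\end{equation}

\paragraph{Parametric classification.} Condition (a) is assumed. Let $c_1|\theta-\theta'|\le\|\eta_\theta-\eta_{\theta'}\|\le c_2|\theta-\theta'|$. A grid in $[0,1]^d$ gives a cover of size $O(y^{-d/2})$, which proves (c). For (b), let $k\ge1$ be the smallest integer with $c_2^24^{-k}\le\tau(1-\tau)/(2n)$. Obtain $\theta'$ from $\theta$ by flipping the $k$-th binary digit of the first coordinate. This map preserves the prior, and $|\theta-\theta'|=2^{-k}$. By~\cref{eq:two-bounds} and Pinsker's inequality, $P_\theta^n$ and $P_{\theta'}^n$ are within total variation distance $1/2$. For every sample, $\|\eta_\theta-\bar\eta\|^2+\|\eta_{\theta'}-\bar\eta\|^2\ge c_1^24^{-k}/2$. Integrating this against $\min(P_\theta^n,P_{\theta'}^n)$ gives
\[
\E_\theta\|\eta_\theta-\bar\eta\|^2+\E_{\theta'}\|\eta_{\theta'}-\bar\eta\|^2\ge c_1^24^{-k}/4.
\]
Averaging over $\theta$ yields $e_n\ge c_1^24^{-k}/4\ge c/n$.

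\paragraph{Series prior.} Condition (a) holds with $\tau=1/4$. The terms of the series are orthogonal, and each term of level $j$ has squared norm $b_j^2\coloneqq\frac1{16}(1-2^{-\beta})^22^{-j(2\beta+1)}$. Fixing the signs of all levels below $j$ gives at most $2^{2^j}$ balls of squared radius $O(2^{-2j\beta})$. This proves (c), since $1-1/\alpha=-1/(2\beta)$.

For (b), put $\bar\theta_{jk}\coloneqq\E[\theta_{jk}\mid S_n]$. By~\cref{eq:bernoulli}, $\E\bar\theta_{jk}^2\le2I(\theta_{jk};S_n)$. Conditioning on the other, independent signs can only increase this information. By convexity, the conditional information is at most the largest divergence between two laws of $S_n$ that differ only in $\theta_{jk}$. By~\cref{eq:two-bounds}, this divergence is at most $22nb_j^2$. Let $j$ be the smallest level with $88nb_j^2\le1$. Then $\E\bar\theta_{jk}^2\le1/2$, and orthogonality gives
\[
e_n\ge2\sum_{k<2^j}b_j^2\bigl(1-\E\bar\theta_{jk}^2\bigr)\ge2^jb_j^2\ge c\,n^{-2\beta/(2\beta+1)}.
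\]

\end{document}
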